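# The Imaginary Bootstrap: Robust Inference for Singular Hypotheses and Conditional Quantile Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that any polynomial or entire analytic hypothesis about a Gaussian mean can be tested with a critical value determined by its codimension $k$, whatever the covariance matrix, the singularities of the null set and the number of nuisance parameters. The test attaches one bootstrap draw to the estimator as an imaginary part, lets the parameters be complex, and gives imaginary residuals a weight $w\in(0,1]$ in the minimum distance criterion. We first prove that the upper tail of the statistic is bounded by that of $\chi^2_k+w\tilde\chi^2_k$ at every null point, and that the bound is attained. We then show that the test recovers the classical power at regular points as $w\to0$. It also tracks an oracle statistic in large rank problems where the classical statistic diverges under the null. Finally, we apply it to conditional quantile factor models. We obtain inference on the intercept and the number of factors that needs no condition on factor strength and no moments of returns.

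## 1 Introduction

Conditional factor models let pricing errors and risk exposures depend on asset characteristics (Connor, Hagmann and Linton, 2012; Kelly, Pruitt and Su, 2019). Chen (2022) carries them over to quantiles, so that neither moments nor a long panel is needed. The model is

$$Q_{y_{it}|z_{it}}(\tau)=\alpha(\tau,z_{it})+\beta(\tau,z_{it})'f_t(\tau),\qquad i\le N,\ t\le T,\tag{1}$$

where $y_{it}$ is an excess return, $z_{it}$ collects characteristics, and the $K(\tau)$ latent factors $f_t(\tau)$ are treated as parameters. Chen's QR-PCA runs one cross-sectional quantile regression per period and applies principal components to the matrix of coefficients. The accompanying inference requires every factor to be strong, uniformly in $\tau$.

That requirement conflicts with a main attraction of the model. When quantiles are continuous in $\tau$, the number of factors can change only through a factor fading to zero. For instance, the loadings on a volatility factor are proportional to the error quantile, which vanishes at the median of a symmetric error. At every sample size there are therefore quantiles at which this factor is as small as the sampling error. The hypotheses of interest are polynomial restrictions on the coefficient matrix, and a weak factor places the truth near a singular point of the null set. In addition, the covariance matrix of the coefficients has no usable structure, because densities vary over time and serial dependence is unrestricted.

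The underlying difficulty is general. Let $Y\sim N(\theta,\Omega)$ in $\mathbf R^n$, and let the null set have codimension $k$. The minimum distance statistic is close to $\chi^2_k$ where the null set is nearly flat. Elsewhere it can be much larger, by an amount that grows with the number of nuisance parameters.

Our first contribution is a modification of this statistic that has a universal null bound. We draw $e^*\sim N(0,\Omega)$ and measure the distance from $Y+\mathbf ie^*$ to the *complex* solutions of the null equations, with weight $w$ on imaginary parts. We call this the *imaginary bootstrap*. Theorem 3.1 shows that the squared distance $S_w$ satisfies

$$P(S_w>x)\le P(\chi^2_k+w\tilde\chi^2_k>x)\qquad\text{for all }x\ge(1+w)k+2,\tag{2}$$

where the two chi-square variables are independent. The inequality holds for every null point, every $\Omega$, every $n$ and every $w\in(0,1]$, and it covers all significance levels up to 5%. With one restriction and $w=0.1$, the 5% critical value is about 3.95, against the textbook 3.84, however many weakly identified nuisance parameters there are.

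Our second contribution concerns power. We show that $S_w$ behaves as if the hypothesis were linear whenever the Jacobian of the restrictions varies little over the range of the noise. The approximation error does not involve $n$. At regular points, letting $w\to0$ makes the test asymptotically equivalent to the classical one. For rank hypotheses of fixed codimension, the statistic matches that of an oracle who knows the factor and loading spaces, once the retained singular values dominate the norm of the noise. The classical statistic can diverge under the null in this regime.

Our third contribution is inference in model (1) without assumptions on factor strength. We give tests of a zero intercept, confidence sets for its coefficients with $k=1$, and a lower confidence bound for $K(\tau)$. We keep fixed $T$, a growing sieve, heavy tails and nonstationary characteristics.

Several literatures address parts of this problem. Cragg and Donald (1997) study the minimum distance rank test, and Chen and Fang (2019) develop a bootstrap that allows the true rank to lie below the hypothesized one. For the closely related subvector Anderson–Rubin test, Guggenberger, Kleibergen, Mavroeidis and Chen (2012) prove the $\chi^2_k$ bound under homoskedasticity. Guggenberger, Kleibergen and Mavroeidis (2024) and Hoekstra and Windmeijer (2026) treat Kronecker covariances. The bound fails for general covariances (Lee, 2015), where the available remedies are projection (Dufour and Taamouti, 2005) and two-step Bonferroni methods (Andrews, 2017).

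For general nonlinear hypotheses, Drton (2009) describes likelihood ratio limits at singularities. Andrews and Mikusheva (2016) give critical values that increase with the curvature and the dimension of the null set. Bei and Navjeevan (2026) treat one restriction with a vanishing gradient, and Sturma, Drton and Leung (2024) test polynomial constraints by randomized incomplete U-statistics. None of these provides a bound like (2). For quantile factor models, Chen and Feng (2025) estimate factors that are weak at some quantiles, provided they are strong at others. We need no such provision.

Our argument builds on three earlier ideas. Stefanski (1989) uses imaginary noise to estimate entire functions of a normal mean without bias. The closest result is geometric: Klartag (2018) proves that the zero set of $k$ entire functions through the origin has Euclidean neighborhoods of at least the Gaussian measure of those of a subspace of codimension $k$. This is (2) for such sets when $w=1$. Our Lemma A.2 is a dual form of the Gaussian decomposition behind that theorem. We prove it by a maximum principle, because rank hypotheses are singular and generally need more than $k$ equations. Finally, the passage to $w<1$, which avoids doubling the degrees of freedom, compares quadratic forms by a technique of Bock, Diaconis, Huffer and Perlman (1987) and Székely and Bakirov (2003). To our knowledge, the test, inequality (2) for $w<1$, and the power theory are new.

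Section 2 defines the test. Section 3 studies its size and power for Gaussian data. Section 4 establishes its validity in model (1), and Section 5 treats the number of factors. Section 6 concludes. The appendices contain the proofs.

We write $\mathbf i=\sqrt{-1}$. For a matrix $A$, $A'$ is the transpose without conjugation, $A^H$ is the conjugate transpose, and $\sigma_j(A)$ is the $j$th largest singular value. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. Matrices are identified with their vectorizations. For a complex vector $x$, let

$$\|x\|_w^2=\|\mathrm{Re}\,x\|^2+w\|\mathrm{Im}\,x\|^2 .$$

Then $\sqrt w\|x\|\le\|x\|_w\le\|x\|$, and $\|Ax\|_w\le\|A\|_2\|x\|_w$ for real $A$. Throughout, $\zeta=G+\mathbf iG^*$, where $G$ and $G^*$ are independent $N(0,I_n)$ vectors.

## 2 The Imaginary Bootstrap

A small example conveys the idea. Let $(Y_0,\dots,Y_m)'\sim N(\theta,I)$, and consider the restriction $g(\theta)=\theta_0-\sigma^{-1}\sum_{j=1}^m\theta_j^2=0$. At $\theta=0$ the mean of $g(Y)$ is $-m/\sigma$. If $\sqrt m\ll\sigma\ll m$, the gradient of $g$ at $Y$ has length close to one. Hence $Y$ lies at a distance of about $m/\sigma$ from the null set, and the classical test rejects. Now let $Z=Y+\mathbf ie^*$ with an independent $e^*\sim N(0,I)$. Since $E[Z_j^2]=\theta_j^2$, the mean of $g(Z)$ is exactly $g(\theta)$. The imaginary noise removes the bias without any knowledge of its form.

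For $1\le k\le n$, we say that $V\subset\mathbf C^n$ has *codimension at most $k$* if it is a nonempty closed complex analytic set whose complex dimension at each of its points is at least $n-k$. Standard examples are:

- the zero set of any $k$ entire functions, if nonempty, with no condition on their Jacobian;
- the complex $p\times T$ matrices of rank at most $K<\min\{p,T\}$, with $k=(p-K)(T-K)$;
- the closure of the image of a polynomial map into $\mathbf C^n$, with $n-k$ the generic rank of its Jacobian.

Preimages under surjective linear maps keep the same $k$.

Let $Y\sim N(\theta,\Omega)$ with $\Omega$ positive definite, and draw $e^*\sim N(0,\Omega)$ independently. To test $\theta\in V$ we use

$$S_w=\min_{v\in V}\big\|\Omega^{-1/2}(Y+\mathbf ie^*-v)\big\|_w^2 .\tag{3}$$

We fix a level $\gamma\in(0,0.05]$ and reject when $S_w>c_{k,w}$, the $1-\gamma$ quantile of $\chi^2_k+w\tilde\chi^2_k$. The classical statistic is $S_{\rm cl}=\min_{v\in V\cap\mathbf R^n}\|\Omega^{-1/2}(Y-v)\|^2$.

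We next specialize to model (1), suppressing $\tau$. As in Chen (2022), let $x_{it}=\phi(z_{it})$ be a vector of $p$ basis functions, with $\alpha(z)\approx a'\phi(z)$, $\beta(z)\approx B'\phi(z)$ and $a'B=0$. With $F=(f_1,\dots,f_T)'$, the coefficient matrix is

$$\Theta=(\theta_1,\dots,\theta_T)=a1_T'+BF',$$

so that $n=pT$. Let $\tilde Y=(\tilde Y_1,\dots,\tilde Y_T)$, where $\tilde Y_t$ minimizes $\sum_i\rho_\tau(y_{it}-x_{it}'b)$ over $b$ and $\rho_\tau(u)=(\tau-1\{u\le0\})u$.

Let $\hat\varepsilon_{it}=y_{it}-x_{it}'\tilde Y_t$, and let $\hat s_i$ stack $x_{it}(\tau-1\{\hat\varepsilon_{it}\le0\})$ over $t$. Given a bound $\xi$ on $\|x_{it}\|$, set $h=(\xi^2p/N)^{1/4}$ and

$$\hat J_t=\frac1{2Nh}\sum_{i}x_{it}x_{it}'1\{|\hat\varepsilon_{it}|\le h\},\qquad\hat\Sigma=\frac1N\sum_i\hat s_i\hat s_i',\qquad\hat\Omega=\hat J^{-1}\hat\Sigma\hat J^{-1},$$

where $\hat J=\mathrm{diag}(\hat J_1,\dots,\hat J_T)$. Draw one standard normal multiplier $\omega_i$ per asset, and let $\hat e^*=N^{-1}\sum_i\omega_i\hat J^{-1}\hat s_i$. The feasible statistic is

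$$\hat S_w(V)=N\min_{v\in V}\big\|\hat\Omega^{-1/2}(\tilde Y+\mathbf i\hat e^*-v)\big\|_w^2.\tag{4}$$

We set it to zero if $\hat J$ or $\hat\Sigma$ is singular.

**Remark 2.1.** Like $S_{\rm cl}$, the statistic (3) is the global minimum of a nonconvex problem. Any feasible point with value at most $c_{k,w}$ certifies acceptance. For the hypothesis of rank at most $K\ge1$, rejection can be certified by linear algebra. Write $Z=Y+\mathbf ie^*$ as $\mathrm{diag}(D_1,D_2)$ in its singular bases, with $D_1$ holding the $K$ largest singular values. Partition other matrices in the same bases, and solve the linear least squares problem

$$S_{\rm lin}=\min\{\|\Omega^{-1/2}X\|_w^2:X_{22}=D_2\}.$$

Let $r^2=c_{k,w}\lambda_{\max}(\Omega)/w$. If $\sigma_K(Z)>r$ and

$$S_{\rm lin}^{1/2}>c_{k,w}^{1/2}+\frac{r^2}{2\lambda_{\min}^{1/2}(\Omega)[\sigma_K(Z)-r]},$$

then $S_w>c_{k,w}$. Indeed, otherwise a minimizer $Z-X$ of (3) has $\|X\|_F\le r$ and $D_2-X_{22}=X_{21}(D_1-X_{11})^{-1}X_{12}$. Resetting $X_{22}$ to $D_2$ then contradicts the display. Rejecting only on this certificate is therefore also a valid test.

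## 3 Gaussian Analysis

This section studies the statistic (3). We begin with size and then turn to power.

### 3.1 Size

**Theorem 3.1.** *Let $V\subset\mathbf C^n$ have codimension at most $k$. Let $\theta\in V\cap\mathbf R^n$, let $\Omega$ be positive definite, and let $w\in(0,1]$.*

*(A) Inequality (2) holds. It is an equality when $V$ is defined by $k$ linearly independent real affine equations.*

*(B) $P(S_w>c_{k,w})\le\gamma$.*

*(C) Let $\bar S_w=E[S_w\mid Y]$ and $\bar c_{k,w}=c_{k,w}+\gamma^{-1}E[(\chi^2_k+w\tilde\chi^2_k-c_{k,w})_+]$. Then $P(\bar S_w>\bar c_{k,w})\le\gamma$.*

Theorem 3.1 says that linear hypotheses are least favorable among all analytic hypotheses of the same codimension. Three points deserve mention. First, nothing is assumed about the position of $\theta$ relative to the singular points, and no curvature or identification strength has to be estimated. Second, $w$ may be arbitrarily small, so the critical value can be as close to the textbook one as desired. Third, part (C) removes the randomization at the price of a larger critical value, which still depends only on $k$, $w$ and $\gamma$. Levels above 5% are covered by using the larger of the quantile and $(1+w)k+2$.

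### 3.2 Power

We consider a sequence of problems in which $n$, $k$, $V$, $\theta$ and $w$ may all vary, and $\theta$ need not lie in $V$. After standardizing, we take $\Omega=I_n$.

**Assumption 3.1 (Stable Jacobian).** *There are a closed convex set $\mathcal N\subset\mathbf C^n$ invariant under multiplication by scalars of modulus one, numbers $R,\epsilon>0$, and a holomorphic map $g$ into $\mathbf C^k$ defined on a neighborhood of $\mathcal D=\{\theta+x+\tilde x:x\in\mathcal N,\|\tilde x\|\le R\}$, such that: (i) $V\cap\mathcal D=\{z\in\mathcal D:g(z)=0\}$; (ii) the Jacobian satisfies $\|Dg-L\|_2\le\epsilon$ on $\mathcal D$ for a real matrix $L$ with $LL'=I_k$; (iii) $\mu=g(\theta)$ is real and $\|\mu\|^2=O(k)$; (iv) $P(\zeta\in\mathcal N)\to1$, $\epsilon^2/w\to0$ and $wR^2/k\to\infty$.*

Assumption 3.1 places no restriction on $n$. It is much weaker than asking the null set to be flat over the range of the noise, since a slope error $\epsilon$ accumulates to $\epsilon\sqrt n$ over that range.

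**Theorem 3.2.** *Under Assumption 3.1,*

$$S_w^{1/2}=(S_w^{\circ})^{1/2}+O_p\big(\epsilon\sqrt{k/w}\big),\qquad\text{where }S_w^\circ=\|\mu+L(Y-\theta)\|^2+w\|Le^*\|^2 .$$

*The variable $S_w^\circ$ is distributed as $\chi^2_k(\|\mu\|^2)+w\tilde\chi^2_k$.*

Theorem 3.2 covers the classical setting. Fix $n$ and $V$, let the covariance be $\Omega/N$, and let $\theta=\theta_0+b/\sqrt N$. Call $\theta_0\in V\cap\mathbf R^n$ *regular* if, near $\theta_0$, $V$ is the zero set of $k$ holomorphic functions that are real on real points and have a Jacobian of rank $k$. In standardized coordinates, take $\mathcal N$ to be the ball of radius $R=N^{1/4}$. Then $\epsilon=O(N^{-1/4})$, and Assumption 3.1 holds if $w\sqrt N\to\infty$.

The first term of $S_w^\circ$ is the usual expansion of $S_{\rm cl}$. If also $w\to0$, the test is thus asymptotically equivalent to the classical test at every regular point, and the bootstrap draw has no effect in the limit. A larger $w$ gives more power away from regular points in the sense that $S_w\ge wS_1$. The choice of $w$ never affects validity.

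The next result treats many factors of moderate strength. Let $Y=\Theta+\mathcal E$ be $p\times T$, and let $V$ be the complex matrices of rank at most $K$. Let $U_\perp$ and $W_\perp$ be orthonormal bases of the complements of the leading $K$ left and right singular vectors of $\Theta$. An oracle who knows them would test the linear hypothesis $U_\perp'\Theta W_\perp=0$. Let $S_w^{\rm or}$ be the statistic (3) for that hypothesis. It is the oracle's Wald statistic plus an independent $w\tilde\chi^2_k$.

**Theorem 3.3.** *Fix $w$ and $k=(p-K)(T-K)$. Let the eigenvalues of $\Omega$ lie in $[\underline\lambda,1]$ for a fixed $\underline\lambda>0$.*

*(A) If $\sigma_K(\Theta)/\sqrt{p+T}\to\infty$ and $\sigma_{K+1}(\Theta)=O(1)$, then $S_w=S_w^{\rm or}+o_p(1)$.*

*(B) Let $p=T=K+1\to\infty$ and $\Theta=\mathrm{diag}(\sigma I_K,\Delta)$, with $\Delta$ fixed and $\sqrt K\ll\sigma\ll K$. Let the entries of $\mathcal E$ have variance $2/3$, let $\mathrm{cov}(\mathcal E_{jt},\mathcal E_{tj})=1/3$ for $j\ne t$, and let all other covariances vanish. Then*

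$$\frac{K^2}{9\sigma^2}[1+o_p(1)]\le S_{\rm cl}\le\frac{K^2}{3\sigma^2}[1+o_p(1)].$$

In part (B) the eigenvalues of $\Omega$ lie in $[1/3,1]$, so part (A) applies as well. Taking $\Delta=0$ and $\sigma=K^{2/3}$ shows that any valid nonrandom critical value for $S_{\rm cl}$ is at least of order $K^{2/3}$, even if it is tailored to $\Omega$. Every such test, including the projection test, then has power tending to zero at $\sigma=K^{3/4}$, for every $\Delta$. At the same alternatives, the imaginary bootstrap has limiting power

$$P\big(\chi^2_1(3\Delta^2/2)+w\tilde\chi^2_1>c_{1,w}\big),$$

which tends to one as $|\Delta|$ grows.

## 4 Bootstrap Inference

We return to model (1). Let $\varepsilon_{it}=y_{it}-Q_{y_{it}|z_{it}}(\tau)$, with conditional density $\pi_t(\cdot|z_{it})$, and let $s_i$ stack $x_{it}(\tau-1\{\varepsilon_{it}\le0\})$ over $t$. Define

$$\Sigma=E[s_is_i'],\qquad J_t=E[\pi_t(0|z_{it})x_{it}x_{it}'],\qquad\Omega=J^{-1}\Sigma J^{-1},$$

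where $J=\mathrm{diag}(J_1,\dots,J_T)$. The distribution of the data and the level $\tau$ may change with $N$. The panel length $T$ and the constant $\bar C$ below are fixed.

**Assumption 4.1 (Data generating process).** *(i) The histories $\{(y_{it},z_{it})\}_{t\le T}$ are i.i.d. across $i$; (ii) for all $t$ and $z$, $\pi_t(\cdot|z)$ is bounded by $\bar C$, is Lipschitz with constant $\bar C$, and satisfies $\pi_t(0|z)\ge1/\bar C$; (iii) $\lambda_{\min}(\Sigma)\ge1/\bar C$.*

**Assumption 4.2 (Basis functions).** *(i) $\|x_{it}\|\le\xi$, and the eigenvalues of $E[x_{it}x_{it}']$ lie in $[1/\bar C,\bar C]$; (ii) $|Q_{y_{it}|z_{it}}(\tau)-x_{it}'\theta_t|\le r_N$ with $\sqrt Nr_N\to0$; (iii) $p^5\xi^2\log^2N=o(N)$.*

These assumptions concern only the cross-sectional regressions. They say nothing about the eigenvalues of $B'B$ or $F'F$. Assumption 4.1(iii) is needed because we invert the covariance matrix, and it rules out perfect serial dependence. The growth condition is weaker than the one under which Chen (2022, Proposition E.1) verifies the Gaussian coupling.

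**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold, and let $N\to\infty$. Let $V$ have codimension at most $k$, where $V$, $k$ and $w\in(0,1]$ may depend on $N$ in any way.*

*(A) If $\Theta\in V$, then $\limsup_N P(\hat S_w(V)>c_{k,w})\le\gamma$.*

*(B) Whether or not $\Theta\in V$, there is a version $S_w$ of the Gaussian statistic (3), with mean $\Theta$ and covariance $\Omega/N$, such that*

$$|\hat S_w(V)^{1/2}-S_w^{1/2}|\le o_p(p^{-1/2})S_w^{1/2}+o_p(1).$$

Part (A) holds along every sequence. Size is therefore controlled uniformly over loadings, factors, error distributions and quantile levels that satisfy the assumptions. By part (B), the power results at regular points carry over to the feasible test. We now give two applications.

**Testing a zero intercept.** Suppose $B$ has $K$ columns, with $1\le K<\min\{p,T\}$. Any of the factors may be weak or absent. If $a=0$, then $\mathrm{rank}(\Theta)\le K$, which can be tested with $k=(p-K)(T-K)$.

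To use fewer degrees of freedom, choose a $T\times K$ matrix $\Gamma$ of full column rank with $1_T'\Gamma=0$. It may consist of demeaned observed factors, or of demeaned QR-PCA factors from a separate subsample of assets, on which we condition. The null implies $\mathrm{rank}(\Theta(\Gamma,1_T))\le K$, for which $k=p-K$. The test is valid for every $\Gamma$, and the null point is regular when $BF'\Gamma$ has rank $K$.

**Confidence sets for the intercept.** Fix a vector $\ell$, such as a coordinate vector or $\phi(z)$. With $\bar\theta=\Theta1_T/T$, define the polynomial

$$g_{a_0}(\Theta)=\det\begin{pmatrix}\Gamma'\Theta'\Theta\Gamma&\Gamma'\Theta'\bar\theta\\ \ell'\Theta\Gamma&\ell'\bar\theta-a_0\end{pmatrix}.$$

It vanishes whenever $\ell'a=a_0$. To see this, suppose first that $\Theta\Gamma=BF'\Gamma$ has rank $K$. It then spans the columns of $B$, and the Schur complement of the upper left block equals $\ell'a-a_0$. If its rank is smaller, the first $K$ columns of the displayed matrix are linearly dependent. Hence

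$$\{a_0:\hat S_w(\{g_{a_0}=0\})\le c_{1,w}\}$$

covers $\ell'a$ with asymptotic probability at least $1-\gamma$, whatever the strength of the factors. The critical value does not depend on $p$, $T$ or $K$.

**Remark 4.1.** The proof does not require the columns of $\Theta$ to come from distinct periods or from one quantile level. Finitely many levels can be stacked, provided Assumption 4.1(iii) holds for the stacked scores. For example, two quantiles share $K$ factors only if the $2p\times T$ matrix of stacked, demeaned coefficients has rank at most $K$. This can be tested with $k=(2p-K)(T-1-K)$.

**Remark 4.2.** Apart from Theorem 3.1, the proof uses only a Gaussian approximation and a consistent covariance estimator. It therefore applies to other minimum distance problems. In linear instrumental variables regression with $q$ instruments and $m$ endogenous nuisance coefficients, a subvector hypothesis implies that a $q\times(m+1)$ reduced form matrix has rank at most $m$. We obtain a test with $k=q-m$ under arbitrary heteroskedasticity and arbitrarily weak instruments.

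## 5 Bounding the Number of Factors

The number of factors cannot be estimated consistently when a factor is of the order of the sampling error, but it can be bounded from below. Let $M_T=I_T-1_T1_T'/T$ and $\bar K=\min\{p,T-1\}$. For $0\le K<\bar K$, the set $V_K=\{v:\mathrm{rank}(vM_T)\le K\}$ has codimension $k_K=(p-K)(T-1-K)$. Define

$$\hat K(\tau)=\min\{K<\bar K:\hat S_w(V_K)\le c_{k_K,w}\},$$

with $\hat K(\tau)=\bar K$ if every test rejects.

**Theorem 5.1.** *Let Assumptions 4.1 and 4.2 hold.*

*(A) $\liminf_NP(\hat K(\tau)\le K(\tau))\ge1-\gamma$.*

*(B) If $1\le j\le\bar K$ and $Nw\,\sigma_j^2(\Theta M_T)/p\to\infty$, then $P(\hat K(\tau)\ge j)\to1$.*

Part (A) remains valid as $\tau$ approaches a level at which $K(\tau)$ changes. Part (B) shows that, for fixed $w$, the bound counts every factor whose strength dominates the noise level $\sqrt{p/N}$.

## 6 Conclusion

We showed that one imaginary bootstrap draw gives the minimum distance statistic a sharp null bound that depends on the hypothesis only through its codimension. The test can match the classical power at regular points, and it retains power in high-dimensional problems where the classical statistic fails. In conditional quantile factor models it removes the need for strong factors. Our application keeps fixed $T$ and cross-sectional independence, and it treats finitely many quantile levels at a time. Simultaneous inference over a continuum of levels remains open.

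## Appendix A – Proof of Theorem 3.1

Let $\mathcal C$ be the set of Hermitian $n\times n$ matrices with eigenvalues in $[0,1]$, and let $\mathcal C_k$ be its subset of rank at most $k$. For $\lambda\in[(1+w)/2,1]^k$, let

$$X_\lambda=\sum_{j=1}^k\big[\lambda_jG_j^2+(1+w-\lambda_j)G_j^{*2}\big].$$

We use the fact that, for a complex matrix $A$, the law of $A\zeta$ depends only on $AA^H$.

### A.1 Proof of Theorem 3.1

Multiplying $Y$, $e^*$ and $V$ by $\Omega^{-1/2}$, we may take $\Omega=I_n$. Then $Y+\mathbf ie^*=\theta+\zeta$. Fix $x>0$, and consider the open set $O=\{z:\min_{v\in V}\|z-v\|_w^2>x\}$. Let $\Psi$ be smooth and compactly supported with $0\le\Psi\le1_O$. For $v\in V$ and $C\in\mathcal C_k$, Lemma A.3 gives

$$E\Psi(v+C^{1/2}\zeta)\le P(\|C^{1/2}\zeta\|_w^2>x)\le\sup_\lambda P(X_\lambda>x).$$

By Lemma A.2, $E\Psi(\theta+\zeta)$ obeys the same bound. Letting $\Psi$ increase to $1_O$, we obtain

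$$P(S_w>x)\le\sup_\lambda P(X_\lambda>x)\qquad\text{for all }x>0.\tag{A.1}$$

For $x\ge(1+w)k+2$, Lemma A.4 shows that the supremum is attained at $\lambda=(1,\dots,1)$. This proves (2).

If $V=\{v:L(v-\theta)=0\}$ with $L$ real and $LL'=I_k$, the minimization separates into real and imaginary parts. Then $S_w=\|LG\|^2+w\|LG^*\|^2$, which completes (A). Part (B) follows from (A) and Lemma A.5.

For (C), write $c=c_{k,w}$ and $\bar c=\bar c_{k,w}$. By Jensen's inequality, and by integrating (2) over $x\ge c$,

$$E(\bar S_w-c)_+\le E(S_w-c)_+\le E(\chi^2_k+w\tilde\chi^2_k-c)_+=\gamma(\bar c-c).$$

Markov's inequality gives the claim. ∎

### A.2 Auxiliary Lemmas

**Lemma A.1.** *Let $V$ have codimension at most $k$, let $v\in V$, and let $\mathcal L\subset\mathbf C^n$ be a complex subspace of dimension greater than $k$. Then there are an integer $m\ge1$, a nonzero $d\in\mathcal L$, and a holomorphic map $\psi$ from a disc around zero into $V$ with $\psi(z)=v+z^md+O(|z|^{m+1})$.*

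*Proof.* We use two standard facts (Chirka, 1989, Sections 3 and 6). A holomorphic equation that holds at $v$ lowers the dimension of an analytic set at $v$ by at most one. An analytic set of positive dimension at $v$ contains a curve through $v$, and hence, by the Puiseux parametrization, the image of a nonconstant holomorphic map $\psi$ of a disc with $\psi(0)=v$.

The set $v+\mathcal L$ is defined by at most $n-k-1$ equations. So $V\cap(v+\mathcal L)$ has positive dimension at $v$. Take $\psi$ with values in this set, and let $d$ be the first nonzero Taylor coefficient of $\psi-v$. ∎

**Lemma A.2.** *Let $V$ have codimension at most $k$, and let $\Psi:\mathbf C^n\to\mathbf R$ be smooth and compactly supported. Put $u(v,C)=E\Psi(v+C^{1/2}\zeta)$. Then, for every $\theta\in V$,*

$$u(\theta,I_n)\le\sup\{u(v,C):v\in V,\ C\in\mathcal C_k\}.$$

*Proof.* Fix $\eta>0$, and let

$$u_\eta(v,C)=u(v,C)-\eta(\|v\|^2+3\,\mathrm{tr}\,C).$$

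The function $u$ is bounded and continuous, $V$ is closed, and $\mathcal C$ is compact. So $u_\eta$ attains its maximum over $V\times\mathcal C$ at some $(v,C)$. We claim that $C\in\mathcal C_k$.

Suppose not. Apply Lemma A.1 with $\mathcal L$ the range of $C$. For small $\rho>0$, put $\delta=\rho^{2m}/2$ and $C_\delta=C-\delta dd^H$. Because $d$ is in the range of $C$, we have $C_\delta\in\mathcal C$ for small $\rho$. Let $\vartheta$ be uniform on $[0,2\pi]$, and let $\zeta_0$ be a scalar with independent standard normal real and imaginary parts. Take both independent of $\zeta$, and define

$$X=\psi(\rho e^{\mathbf i\vartheta})-v,\qquad\tilde X=\sqrt\delta\,\zeta_0d .$$

The mean value property of holomorphic functions gives $EX=0$, and clearly $E\tilde X=0$. Moreover, $X=\rho^me^{\mathbf im\vartheta}d+O(\rho^{m+1})$. As vectors in $\mathbf R^2$, both $\rho^me^{\mathbf im\vartheta}$ and $\sqrt\delta\zeta_0$ have second moment matrix $\delta I_2$. Hence the second moments of $X$ and $\tilde X$, as vectors in $\mathbf R^{2n}$, differ by $o(\delta)$. Their third absolute moments are also $o(\delta)$.

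The first three derivatives of $u(\cdot,C_\delta)$ are bounded by those of $\Psi$. Taylor's formula therefore gives

$$Eu(v+X,C_\delta)=Eu(v+\tilde X,C_\delta)+o(\delta)=u(v,C)+o(\delta).$$

The last step holds because $\tilde X+C_\delta^{1/2}\zeta$ has the law of $C^{1/2}\zeta$. For the penalty,

$$E\|v+X\|^2=\|v\|^2+2\delta\|d\|^2+o(\delta),\qquad\mathrm{tr}\,C_\delta=\mathrm{tr}\,C-\delta\|d\|^2.$$

Together these yield

$$Eu_\eta(v+X,C_\delta)=u_\eta(v,C)+\eta\delta\|d\|^2+o(\delta).$$

Since $v+X\in V$, this contradicts maximality for small $\rho$, and the claim follows.

Consequently $u(\theta,I_n)-\eta(\|\theta\|^2+3n)\le u_\eta(v,C)\le u(v,C)$ with $C\in\mathcal C_k$. Let $\eta\downarrow0$. ∎

**Lemma A.3.** *For each $C\in\mathcal C_k$ there is $\lambda\in[(1+w)/2,1]^k$ such that $P(\|C^{1/2}\zeta\|_w^2>x)\le P(X_\lambda>x)$ for all $x$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto a $k$-dimensional complex subspace $\mathcal L$ containing the range of $C$. Then $\Pi-C$ is positive semidefinite. So $\Pi\zeta$ has the law of $C^{1/2}\zeta$ plus an independent vector. By Anderson's (1955) inequality, shifting a centered Gaussian vector cannot raise the probability of a symmetric convex set. Thus

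$$P(\|C^{1/2}\zeta\|_w^2>x)\le P(\|\Pi\zeta\|_w^2>x).$$

View $\mathcal L$ as a real Euclidean space of dimension $2k$, in which $\Pi\zeta$ is standard normal. On this space, $\|\cdot\|_w^2$ is the quadratic form of a symmetric operator $A$ with eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_{2k}\ge w$. Multiplication by $\mathbf i$ is an isometry of $\mathcal L$, and

$$\|z\|_w^2+\|\mathbf iz\|_w^2=(1+w)\|z\|^2 .$$

So $A$ and $(1+w)I-A$ have the same eigenvalues, which means $\lambda_j+\lambda_{2k+1-j}=1+w$. Hence $\|\Pi\zeta\|_w^2$ has the law of $X_\lambda$ with $\lambda=(\lambda_1,\dots,\lambda_k)$. ∎

**Lemma A.4.** *If $x\ge(1+w)k+2$, then $P(X_\lambda>x)$ is nondecreasing in each $\lambda_j\in[(1+w)/2,1]$.*

*Proof.* Fix $j$, and write $\mu_1=\lambda_j$ and $\mu_2=1+w-\lambda_j$, so that $\mu_1\ge\mu_2$. Let $q$ be the density of $X_\lambda+\mu_1\chi^2_2+\mu_2\tilde\chi^2_2$, with independent summands, and let $\Lambda$ be its Laplace transform. This variable is a sum of $2k+4\ge6$ independent terms $\nu_l\chi^2_1$, with $\nu_l\ge w$ and $\sum_l\nu_l=(1+w)(k+2)$. Its characteristic function is bounded in modulus by $(1+4w^2s^2)^{-3/2}$. Hence $q$ and $q'$ are bounded and jointly continuous in $\lambda$ and $x\in\mathbf R$, and they vanish for $x\le0$.

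Differentiating the product formula for $Ee^{-sX_\lambda}$ gives

$$\frac{\partial}{\partial\lambda_j}Ee^{-sX_\lambda}=\Big(\frac s{1+2\mu_2s}-\frac s{1+2\mu_1s}\Big)Ee^{-sX_\lambda}=2(\mu_1-\mu_2)s^2\Lambda(s).$$

The distribution function of $X_\lambda$ has Laplace transform $s^{-1}Ee^{-sX_\lambda}$, and $q'$ has Laplace transform $s\Lambda(s)$. Integrating over $\lambda_j$ and using uniqueness of Laplace transforms, we find

$$\frac{\partial}{\partial\lambda_j}P(X_\lambda>x)=-2(\mu_1-\mu_2)q'(x).\tag{A.2}$$

It remains to show that $q'(x)\le0$ for $x\ge(1+w)k+2$. Sums of independent gamma variables are self-decomposable, and every self-decomposable law is unimodal (Yamazato, 1978). So it suffices to bound the mode $x_0$ of $q$.

Let $\kappa(y)=\frac12\sum_le^{-y/(2\nu_l)}$ for $y\ge0$. Its Laplace transform is $-\Lambda'/\Lambda$, so

$$xq(x)=\int_0^\infty q(x-y)\kappa(y)\,dy.\tag{A.3}$$

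Differentiating (A.3) and integrating by parts,

$$q(x)+xq'(x)=\int_0^\infty[q(x)-q(x-y)]\,[-\kappa'(y)]\,dy.$$

At $x=x_0$ we have $q'(x_0)=0$, and the first bracket is nonnegative. Also $-\kappa'\le\kappa/(2w)$ and $\int\kappa=(1+w)(k+2)$. Using (A.3) once more,

$$q(x_0)\le\frac1{2w}\int_0^\infty[q(x_0)-q(x_0-y)]\kappa(y)\,dy=\frac{(1+w)(k+2)-x_0}{2w}\,q(x_0).$$

Thus $x_0\le(1+w)k+2$, and (A.2) completes the proof. ∎

**Lemma A.5.** *If $\gamma\le0.05$, then $c_{k,w}\ge(1+w)k+2$.*

*Proof.* Let $P_0=P(\chi^2_k+w\tilde\chi^2_k>(1+w)k+2)$. We show that $P_0>0.05$. Comparing with $\lambda_j=(1+w)/2$ in Lemma A.4 gives $P_0\ge P(\chi^2_{2k}>2k+4/(1+w))$.

Let $k=1$. If $w\ge1/2$, this bound is at least $e^{-7/3}>0.05$. If $w<1/2$, then directly $P_0\ge P(\chi^2_1>3.5)>0.05$.

Let $k\ge2$. The bound is at least $P(\chi^2_{2k}>2k+4)=P(M\le k-1)$, where $M$ is Poisson with mean $k+2$. For $k=2,3,4,5$, direct evaluation gives more than $0.09$. For $k\ge6$, note that $M$ has median $k+2$ and point masses at most $[2\pi(k+2)]^{-1/2}$. So the probability is at least $1/2-3/\sqrt{16\pi}>0.07$. ∎

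## Appendix B – Proofs of Theorems 3.2 and 3.3

### B.1 Proof of Theorem 3.2

Let $Z=\theta+\zeta$ and $\eta=\epsilon/\sqrt w\to0$. For $x\in\mathcal N$, define $\varrho(x)=g(\theta+x)-\mu-Lx$.

*Step 1: the nonlinear part is small.* By convexity and invariance, $zx\in\mathcal N$ whenever $x\in\mathcal N$ and $|z|\le1$. The map $z\mapsto\varrho(zx)$ is holomorphic near the closed unit disc and vanishes at zero. Its average over the unit circle is therefore zero. The law of $\zeta$ given $\zeta\in\mathcal N$ is invariant under scalars of modulus one, so

$$E[\varrho(\zeta)\mid\zeta\in\mathcal N]=0.$$

Each of the $2k$ real components of $\varrho$ is $\epsilon$-Lipschitz on $\mathcal N$. Under a standard normal law conditioned on a convex set, the variance of a function is at most its mean squared gradient (Brascamp and Lieb, 1976). Hence $E[\|\varrho(\zeta)\|^2\mid\zeta\in\mathcal N]\le2k\epsilon^2$. Since $P(\zeta\in\mathcal N)\to1$,

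$$\|g(Z)\|_w=(S_w^\circ)^{1/2}+O_p(\epsilon\sqrt k),\qquad\|g(Z)\|=O_p(\sqrt k).\tag{B.1}$$

By Assumption 3.1(iv), we may work on the event that $\zeta\in\mathcal N$ and $\|g(Z)\|\le\sqrt wR/2$, and we may assume $\eta\le1/2$.

*Step 2: lower bound.* Let $v\in V$. If $\|Z-v\|>R$, then $\|Z-v\|_w>\sqrt wR\ge\|g(Z)\|_w$. Otherwise the segment from $Z$ to $v$ lies in $\mathcal D$ and $g(v)=0$, so

$$\|g(Z)\|_w\le\|L(Z-v)\|_w+\epsilon\|Z-v\|\le(1+\eta)\|Z-v\|_w.$$

Thus $S_w^{1/2}\ge\|g(Z)\|_w/(1+\eta)$.

*Step 3: upper bound.* On the ball $\|y\|\le R$ in $\mathbf C^k$, let $\Phi(y)=y+g(Z-L'y)$. Its Jacobian is $(L-Dg)L'$, which has norm at most $\epsilon$. Also $\|\Phi(y)\|\le\|g(Z)\|+\epsilon R\le R$. So $\Phi$ is a contraction of the ball and has a fixed point $y$. This point satisfies $Z-L'y\in V$ and

$$\|y-g(Z)\|=\|\Phi(y)-\Phi(0)\|\le\eta\|y\|_w.$$

Hence $S_w^{1/2}\le\|L'y\|_w=\|y\|_w\le\|g(Z)\|_w/(1-\eta)$. Combining Steps 2 and 3 with (B.1) proves the theorem. ∎

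### B.2 Proof of Theorem 3.3

(A) Real orthogonal changes of row and column bases preserve $V$, the statistic and the eigenvalues of $\Omega$. So we may take $\Theta=\mathrm{diag}(D_1,D_2)$, where $D_1$ is $K\times K$ with smallest singular value $\sigma=\sigma_K(\Theta)$.

Since $\lambda_{\max}(\Omega)\le1$, adding a suitable independent centered Gaussian matrix to $\mathcal E$ gives a matrix with i.i.d. standard normal entries. The expected operator norm of such a matrix is at most $\sqrt p+\sqrt T$. By Jensen's inequality,

$$E\|\mathcal E\|_2\le\sqrt p+\sqrt T.\tag{B.2}$$

Put $R=(\sigma\sqrt{p+T})^{1/2}$, so that $R/\sqrt{p+T}\to\infty$ and $R/\sigma\to0$. Let $\mathcal N$ be the image of $\{X:\|X\|_2\le R\}$ under $\Omega^{-1/2}$. Then $P(\zeta\in\mathcal N)\to1$ by (B.2). Every point of $\mathcal D$ corresponds to a matrix $Z$ with $\|Z-\Theta\|_2\le2R$.

For such $Z$, the block $Z_{11}$ is eventually invertible. Hence $Z\in V$ exactly when the Schur complement

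$$g_0(Z)=Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}$$

vanishes. The matrices $A_1=Z_{21}Z_{11}^{-1}$ and $A_2=Z_{11}^{-1}Z_{12}$ have norms at most $b=2R/(\sigma-2R)\to0$, and

$$Dg_0(Z)[H]=H_{22}-A_1H_{12}-H_{21}A_2+A_1H_{11}A_2.$$

Let $\Omega_{22}$ be the covariance matrix of $\mathcal E_{22}$. In standardized coordinates, set $g(x)=\Omega_{22}^{-1/2}g_0(\Omega^{1/2}x)$ and $Lx=\Omega_{22}^{-1/2}(\Omega^{1/2}x)_{22}$. Then $LL'=I_k$, the vector $\mu=\Omega_{22}^{-1/2}D_2$ is bounded, and Assumption 3.1 holds with $\epsilon=(2b+b^2)/\sqrt{\underline\lambda}$. Finally, $\mu+LG=\Omega_{22}^{-1/2}Y_{22}$, so $S_w^\circ=S_w^{\rm or}$. This variable is $O_p(1)$, and Theorem 3.2 gives the claim.

(B) By (B.2), $\|\mathcal E\|_2=O_p(\sqrt K)$. Hence $\|Y_{11}^{-1}-I_K/\sigma\|_2=O_p(\sqrt K/\sigma^2)$. The scalar $\mathcal E_{21}\mathcal E_{12}$ is a sum of $K$ i.i.d. terms with mean $1/3$. Since $K/\sigma\to\infty$,

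$$g_0(Y)=\Delta+\mathcal E_{22}-\mathcal E_{21}Y_{11}^{-1}\mathcal E_{12}=-\frac K{3\sigma}[1+o_p(1)].$$

Subtracting $g_0(Y)$ from the last diagonal entry of $Y$ gives a real matrix of rank $K$. As $\lambda_{\min}(\Omega)=1/3$, this shows $S_{\rm cl}\le3g_0(Y)^2$.

Conversely, $Y$ equals $\mathrm{diag}(Y_{11},g_0(Y))$ multiplied on each side by a triangular matrix within $o_p(1)$ of the identity in operator norm. Since $|g_0(Y)|=o_p(\sigma)$, we get $\sigma_{K+1}(Y)=|g_0(Y)|[1+o_p(1)]$. As $\lambda_{\max}(\Omega)=1$, we have $S_{\rm cl}\ge\sigma_{K+1}^2(Y)$. ∎

## Appendix C – Proof of Theorem 4.1

Let $b_N=\xi\sqrt{p/N}$, so that $h=\sqrt{b_N}$. Assumption 4.2 gives $b_Np^2\log N\to0$ and $r_N=o(b_N)$. The eigenvalues of $J$, $\Sigma$ and $\Omega$ are bounded above and away from zero. The symbol $\lesssim$ hides constants that do not depend on $N$.

### C.1 Proof of Theorem 4.1

(B) We use Yurinskii's coupling (Pollard, 2002, Chapter 10). Consider a sum of independent centered vectors in $\mathbf R^n$ whose third absolute moments add up to $\beta_3$. For each $\delta>0$, on a rich enough probability space, the sum is within $3\delta$ of a centered Gaussian vector with the same covariance, except with probability at most a constant times $D(1+|\log D|/n)$. Here $D=\beta_3n/\delta^3$.

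For $N^{-1/2}\sum_is_i$ we have $\beta_3n\lesssim\xi p^2/\sqrt N\to0$. Letting $\delta\to0$ slowly and using Lemma C.1, we obtain

$$\sqrt N\,\Omega^{-1/2}(\tilde Y-\Theta)=G+\varrho,\qquad G\sim N(0,I_n),\quad\|\varrho\|=o_p(1).$$

We construct $G$ independently of the multipliers. Let $G^*=\sqrt N\hat\Omega^{-1/2}\hat e^*$. Given the data and $G$, this vector is $N(0,I_n)$, so it is independent of $G$. On the vanishing event that $\hat J$ or $\hat\Sigma$ is singular, let $G^*$ be a fresh normal draw.

For $v\in V$, put $x_v=G+\mathbf iG^*+\sqrt N\Omega^{-1/2}(\Theta-v)$. Then $S_w=\min_v\|x_v\|_w^2$ is a version of (3). With the real matrix $A=\hat\Omega^{-1/2}\Omega^{1/2}$,

$$\sqrt N\hat\Omega^{-1/2}(\tilde Y+\mathbf i\hat e^*-v)=Ax_v+A\varrho+\mathbf i(I_n-A)G^*.$$

The inverse square root is Lipschitz in operator norm on matrices with eigenvalues bounded away from zero. So Lemma C.2 gives $\|A-I_n\|_2=o_p(p^{-1/2})$. The last two terms in the display are then $o_p(1)$, and they do not depend on $v$. Also $\|Ax_v-x_v\|_w\le\|A-I_n\|_2\|x_v\|_w$. Minimizing over $v$ proves (B).

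(A) Write $c=c_{k,w}$. We have $c\ge k$ by Lemma A.5, and $k\le pT$. By (B), there is a nonrandom $\eta_N\ge0$ with $\eta_N\sqrt k\to0$ such that

$$P(\hat S_w(V)>c)\le P((1+\eta_N)^2S_w>c)+o(1)\le\sup_\lambda P((1+\eta_N)^2X_\lambda>c)+o(1).$$

The second inequality is (A.1). The Kullback–Leibler divergence of $N(0,(1+\eta_N)^2I_{2k})$ from $N(0,I_{2k})$ is at most $2k\eta_N^2$. By Pinsker's inequality, their total variation distance is at most $\eta_N\sqrt k$. So the last supremum is at most $\sup_\lambda P(X_\lambda>c)+\eta_N\sqrt k$. By Lemmas A.4 and A.5, this equals $\gamma+o(1)$. ∎

### C.2 Auxiliary Lemmas

**Lemma C.1.** *Let Assumptions 4.1 and 4.2 hold, and put $\mathbb U_t=N^{-1/2}\sum_ix_{it}(\tau-1\{\varepsilon_{it}\le0\})$. Then $\|\mathbb U_t\|=O_p(\sqrt p)$ and $\|\sqrt N(\tilde Y_t-\theta_t)-J_t^{-1}\mathbb U_t\|=o_p(1)$.*

*Proof.* We follow the convexity argument of Pollard (1991) and drop the index $t$. The first claim holds because $E\|\mathbb U\|^2\lesssim p$.

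Let $e_i=y_i-x_i'\theta$, which differs from $\varepsilon_i$ by a function of $z_i$ bounded by $r_N$. Define $\tilde{\mathbb U}$ like $\mathbb U$, with $e_i$ in place of $\varepsilon_i$. The mean of $\tilde{\mathbb U}-\mathbb U$ has norm $\lesssim\sqrt Nr_N$, and its total variance is $\lesssim pr_N$. So $\|\tilde{\mathbb U}-\mathbb U\|=o_p(1)$.

The vector $\sqrt N(\tilde Y-\theta)$ minimizes the convex function

$$\sum_i\big[\rho_\tau(e_i-x_i'u/\sqrt N)-\rho_\tau(e_i)\big]=-u'\tilde{\mathbb U}+\sum_iR_i(u),$$

where

$$R_i(u)=\int_0^{x_i'u/\sqrt N}\big(1\{e_i\le s\}-1\{e_i\le0\}\big)\,ds.$$

Fix $M$, and consider the ball $\|u\|\le M\sqrt p$. There $0\le R_i(u)\le Mb_N$. By Assumption 4.1(ii), uniformly on the ball,

$$\sum_iER_i(u)=\tfrac12u'Ju+O(p(b_N+r_N))=\tfrac12u'Ju+o(1),\qquad\sum_iER_i(u)^2\lesssim b_Np .$$

Take a net of the ball with mesh $N^{-2}$ and log cardinality $O(p\log N)$. By Bernstein's inequality and a union bound, the maximum of $|\sum_i(R_i-ER_i)|$ over the net is

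$$O_p\big(\sqrt{b_Np^2\log N}+b_Np\log N\big)=o_p(1).$$

Both $\sum_iR_i$ and its mean are Lipschitz with constant $\sqrt N\xi=o(N)$, so the bound extends to the ball.

The objective is thus uniformly within $o_p(1)$ of $-u'\tilde{\mathbb U}+u'Ju/2$ on the ball. This quadratic is minimized at $u_0=J^{-1}\tilde{\mathbb U}$, whose norm is $O_p(\sqrt p)$. On the sphere $\|u-u_0\|=\delta$, it exceeds its minimum by at least $\lambda_{\min}(J)\delta^2/2$. For large $M$, that sphere lies inside the ball with probability close to one. By convexity, every minimizer of the objective then lies within $\delta$ of $u_0$, outside an event of vanishing probability. Since $\delta>0$ and $M$ are arbitrary, the lemma follows. ∎

**Lemma C.2.** *Under Assumptions 4.1 and 4.2, $\hat J$ and $\hat\Sigma$ are nonsingular with probability approaching one, and $\|\hat\Omega-\Omega\|_2=O_p(\sqrt{b_N})=o_p(p^{-1/2})$.*

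*Proof.* By Lemma C.1, $\max_{i,t}|\hat\varepsilon_{it}-\varepsilon_{it}|=O_p(b_N)$. We work on the event that this maximum is at most $\delta=Mb_N$, which has probability close to one for large $M$. For $s>0$, let $H_t(s)=N^{-1}\sum_ix_{it}x_{it}'1\{|\varepsilon_{it}|\le s\}$. Assumptions 4.1(ii) and 4.2(i) give

$$\|EH_t(s)-2sJ_t\|_2\lesssim s^2,\qquad E\|H_t(s)-EH_t(s)\|_F^2\lesssim b_N^2s.\tag{C.1}$$

In the positive semidefinite order, $2h\hat J_t$ lies between $H_t(h-\delta)$ and $H_t(h+\delta)$. By (C.1),

$$\|\hat J_t-J_t\|_2=O_p\big(\delta/h+h+b_N/\sqrt h\big)=O_p(\sqrt{b_N}).$$

Next, the indicators in $\hat s_i$ and $s_i$ differ only where $|\varepsilon_{it}|\le\delta$. For a unit vector $u$ with blocks $u_t$, (C.1) gives, uniformly in $u$,

$$\frac1N\sum_i[u'(\hat s_i-s_i)]^2\le T\sum_tu_t'H_t(\delta)u_t=O_p(b_N).$$

Also $E\|N^{-1}\sum_is_is_i'-\Sigma\|_F^2\lesssim b_N^2$. By the Cauchy–Schwarz inequality, $\|\hat\Sigma-\Sigma\|_2=O_p(\sqrt{b_N})$. The lemma follows because the eigenvalues of $J$ and $\Sigma$ are bounded above and away from zero, and $pb_N\to0$. ∎

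## Appendix D – Proof of Theorem 5.1

(A) If $K(\tau)\ge\bar K$, there is nothing to prove. Otherwise $\Theta M_T=BF'M_T$ has rank at most $K(\tau)$, so $\Theta\in V_{K(\tau)}$. The event $\hat K(\tau)>K(\tau)$ requires rejecting this true hypothesis, and Theorem 4.1(A) applies.

(B) Let $Z=\tilde Y+\mathbf i\hat e^*$. By Lemmas C.1 and C.2, $\|Z-\Theta\|_F=O_p(\sqrt{p/N})$ and $\lambda_{\max}(\hat\Omega)=O_p(1)$. For $K<j$ and $v\in V_K$, the matrix $vM_T$ has rank below $j$. Hence

$$\|Z-v\|_F\ge\sigma_j(ZM_T)\ge\sigma_j(\Theta M_T)-O_p(\sqrt{p/N}).$$

It follows that

$$\hat S_w(V_K)\ge\frac{Nw\,\sigma_j^2(\Theta M_T)}{\lambda_{\max}(\hat\Omega)}[1+o_p(1)].$$

The right side is of larger order than $p$. By Markov's inequality, $c_{k_K,w}\le2k_K/\gamma=O(p)$. So every $K<j$ is rejected with probability approaching one. ∎
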